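\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\title{The Right to Quit as a Commitment Device:\\ Asymptotically Optimal Goals and Reward Schedules\\ for Sophisticated Hyperbolic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the progress-based model of Akagi, Kim and Kurashima, an agent pays $v^\alpha$ per unit time to work at speed $v$, where $\alpha>1$, and earns a reward $R$ at time $T$ if she reaches a goal. Their agent is naive, and under hyperbolic discounting the goals she can reach stay bounded as $T$ grows. We show that this ceiling is due to naivety. A sophisticated hyperbolic agent reaches every goal up to order $T^{1-1/\alpha}(\log T)^{-2/\alpha}$, within a polylogarithmic factor of an agent who does not discount. This holds in every pure subgame perfect equilibrium, uniformly in the time step. The cause is her right to quit: for $\alpha=2$, the same agent accepts only goals of order $\sqrt{\log T}$ if she is bound to finish. We then solve the model's two intervention problems for this agent asymptotically, over all history-dependent schemes with budget $R$. With one payment, the optimal progress is asymptotic to $\frac{\alpha}{\alpha-1}T^{1-1/\alpha}(R/\log T)^{1/\alpha}$, and one goal with a deadline slightly before the payment attains it. With $N\to\infty$ payments, it is asymptotic to $T^{1-1/\alpha}(R\min\{1,\log N/\log T\})^{1/\alpha}$. For one payment, we also determine the order of the optimum for every regularly varying mixture of exponential discount functions with negative index.
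\end{abstract}

\section{Introduction}
Consider a student whose thesis is due in three years. Under hyperbolic discounting, the degree is worth little to her today, and she would rather start tomorrow. If she believes that she will start tomorrow, she wastes almost all of the three years. Suppose instead that she knows herself. She then knows that a student who falls too far behind gives up, and this gives her a reason to work today. We ask how much work this reason can produce.

Akagi, Kim and Kurashima \cite{AKK} introduced a continuous-time model in which the question can be posed. An agent accumulates progress at a convex cost and is rewarded if she reaches a goal by time $T$. They computed her trajectory and studied how to choose the goal and how to divide the reward. For hyperbolic discounting and quadratic cost, they found that the best goal stays bounded as $T\to\infty$. An agent who does not discount would reach $\sqrt{RT}$, and their schedules need a number of rewards proportional to $T$ to recover a constant fraction of this.

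Their agent is \emph{naive}: she expects to follow her current plan. The other standard model of present bias is the \emph{sophisticated} agent, who predicts her later behavior correctly \cite{Strotz,OR99}. Here a sophisticated agent is harder to analyze, because the all-or-nothing reward creates points at which later selves give up, and earlier selves optimize against these discontinuities. We bound all equilibria without computing them.

Our first result is that sophistication removes the ceiling almost entirely. Table~\ref{tab:main} shows the case of quadratic cost. The large gain in its third row comes from the possibility of abandonment, although the task is never abandoned in equilibrium. A self that falls behind a certain pace risks losing the reward, and under hyperbolic discounting the pace that this risk enforces decays very slowly with the distance from the deadline.

\begin{table}[t]
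\centering
\begin{tabular}{lll}
\toprule
Agent and intervention & Attainable progress & Reference\\
\midrule
Naive, one goal & $\Theta(1)$ & \cite{AKK}\\
Sophisticated, one goal, bound to finish & $\Theta(\sqrt{\log T})$ & Theorem~\ref{thm:bound}\\
Sophisticated, one goal, free to quit & $\Omega(\sqrt T/\log T)$ & Corollary~\ref{cor:hyp}\\
Sophisticated, best scheme with one payment & $(2+o(1))\sqrt{RT/\log T}$ & Corollary~\ref{cor:hyp}\\
Sophisticated, best scheme with $N$ payments & $(1+o(1))\sqrt{RT\log N/\log T}$ & Theorem~\ref{thm:sched}\\
No discounting & $\sqrt{RT}$ & \\
\bottomrule
\end{tabular}
\caption{Hyperbolic discounting with $\alpha=2$, as $T\to\infty$. In the fifth row, $N\to\infty$ and $N\le T$.}
\label{tab:main}
\end{table}

Our second result concerns goal setting. We let the intervener make one payment depend on the entire trajectory, so that checkpoints of any kind are allowed. For every regularly varying mixture of exponentials with negative index, we find the order of the optimum and show that one goal with one deadline attains it. For hyperbolic discounting, we also find the leading constant. The deadline that we use precedes the payment. For some slowly decaying discount functions this delay is necessary, since it increases progress by a power of $T$.

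Our third result concerns reward scheduling under hyperbolic discounting, for an agent who sees all future rewards. We find the optimum with $N\to\infty$ payments, including its constant. In particular, $T^\beta$ payments, with $0<\beta\le1$, yield the fraction $\beta^{1/\alpha}$ of the undiscounted optimum.

The appendix contains the proofs.

\section{Related Work}
The game among successive selves goes back to Strotz \cite{Strotz}. O'Donoghue and Rabin \cite{OR99,OR08} compared naive and sophisticated agents in one-time tasks and multistage projects under quasi-hyperbolic discounting. Ekeland and Lazrak \cite{EL} developed a continuous-time equilibrium theory based on smooth strategies. Personal rules can also be sustained by selecting equilibria that punish deviations \cite{BRY}. Our lower bounds involve no such selection.

Kleinberg and Oren \cite{KO} modeled tasks as graphs, and Akagi, Marumo and Kurashima \cite{AMK} specialized this model to progress-based tasks. These papers and \cite{AKK} treat naive agents. The closest work on sophisticated agents is by Kleinberg, Oren and Raghavan \cite{KOR}. They consider a bias factor $b$ on the current step and show that a reward of $b$ times the optimal cost always suffices. They also show that a larger reward can demotivate the agent, because it removes a later self's willingness to abandon. The qualitative idea that abandonment can discipline earlier selves thus appears in their work, and our Lemma~\ref{lem:plan} adapts their induction. Under hyperbolic discounting, however, the bias between the present and the deadline grows with $T$, and that induction gives only the second row of Table~\ref{tab:main}.

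Our pace argument resembles the backward construction of critical contribution levels in the joint-project game of Admati and Perry \cite{AP}. Alt{\i}nok and Y{\i}lmaz \cite{AY} study contribution games with quasi-hyperbolic players. We use the representation of discounting as altruism toward later selves due to Saez-Marti and Weibull \cite{SW}. The sign and monotonicity of the altruism weights are classical facts about renewal sequences \cite{Kaluza,Horn}. Asymptotics for such weights are known for fixed sequences \cite{CNW,AB}. We need an estimate that is uniform in the time step, and prove it directly.

\section{Formulation of the Model}
\paragraph{Progress-based Task.}
A self that controls only an instant cannot affect the outcome. We therefore give each self an interval of length $\Delta\in(0,1]$ and prove all bounds uniformly in $\Delta$. They consequently hold for every limit point as $\Delta\to0$.

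Let $T=K\Delta$. Time is counted backward: self $n\in\{K,\dots,1\}$ acts when time $n\Delta$ remains. She chooses a speed $v_n\ge0$, makes progress $\Delta v_n$ and pays $c_n=\Delta v_n^\alpha$, where $\alpha>1$. We put $c_0=0$ and $p=1/(\alpha-1)$.

\paragraph{Reward Scheme.}
A \emph{scheme} specifies a payment $\pi_n\ge0$ when time $n\Delta$ remains, for $0\le n<K$. This payment may be any function of $v_K,\dots,v_{n+1}$. On every trajectory the payments total at most $R$. We put $\pi_K=0$.

Our lower bounds use a simple class of schemes. A \emph{linked schedule} has $N$ consecutive stages, possibly preceded by some idle steps. Each stage consists of a working period and then a rest, which may be empty. Each stage has a goal for the progress made in its working period. At the end of a stage, the agent receives $R/N$ if she has met the goals of that stage and of all earlier stages. When $N=1$, this is a single goal with deadline $T-L$ and payment at $T$, where $L=\ell\Delta$ is the length of the rest. The task of \cite{AKK} is the case $N=1$, $L=0$.

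\paragraph{Agent Behavior Model.}
A delay $u$ is discounted by $D(u)$, and we write $d_n=D(n\Delta)$. The \emph{perceived value} of self $n$ is
\begin{equation}\label{eq:V}
V_n=\sum_{m=0}^n d_{n-m}(\pi_m-c_m).
\end{equation}
This is the negative of the perceived cost in \cite{AKK}. An \emph{equilibrium} is a pure subgame perfect equilibrium of the game in which self $n$ observes the history and maximizes $V_n$. Strategies may depend on the whole history.

\paragraph{Discount Function.}
Throughout, $D$ is a mixture of exponentials: $D(u)=\int e^{-\lambda u}\mu(d\lambda)$ for a probability measure $\mu$ on $[0,\infty)$. Such a function is continuous, nonincreasing and log-convex. We call $D$ \emph{regular with exponent $h>0$} if, in addition, $D(\lambda u)/D(u)\to\lambda^{-h}$ as $u\to\infty$ for every $\lambda>0$. The generalized hyperbolic functions $(1+ku)^{-h}$ of \cite{LP}, with $k>0$, are regular, with $\mu$ a gamma distribution. \emph{Hyperbolic} means $D(u)=1/(1+ku)$. Define
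\[
I(u)=\Delta\sum_{0\le m\le u/\Delta}d_m ,
\]
which lies between $\int_0^uD$ and $\int_0^uD+\Delta$.

\paragraph{Asymptotic Notation.}
The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $D$ and $\alpha$, and these relations are asserted for all large $T$. We write $x\sim y$ if $x/y\to1$. All estimates and limits are uniform in $\Delta$.

\section{Properties of the Model}
\subsection{Altruism Weights}
Define $f_1,f_2,\dots$ by
\begin{equation}\label{eq:f}
d_n=\sum_{j=1}^n f_jd_{n-j}\qquad(n\ge1).
\end{equation}

\begin{proposition}\label{prop:basic}
\leavevmode
\begin{enumerate}
\item[(a)] We have $f_1\ge f_2\ge\dots\ge0$ and $\sum_jf_j\le1$. Every play satisfies
\begin{equation}\label{eq:rec}
V_n=\pi_n-c_n+\sum_{j=1}^nf_jV_{n-j}.
\end{equation}
\item[(b)] In every equilibrium of every scheme, $V_n\ge\pi_n$ after every history. On the equilibrium path, the total cost is at most $R$ and the total progress is at most $T^{1-1/\alpha}R^{1/\alpha}$.
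\item[(c)] Every linked schedule has an equilibrium.
\end{enumerate}
\end{proposition}

By \eqref{eq:rec}, each self gives weight $f_j$ to the value of the self $j$ steps later. Under exponential discounting, $f_j=0$ for $j\ge2$. For regular discount functions the weights have a long tail.

\begin{proposition}\label{prop:f}
Let $D$ be regular. There is $\kappa>0$, with $\kappa=1$ if $h\ge1$, such that
\[
f_n\ge(\kappa-o(1))\,\Delta^2\,\frac{D(n\Delta)}{I(n\Delta)^2}\qquad\text{as }n\Delta\to\infty .
\]
\end{proposition}

\subsection{The Pace Enforced by Abandonment}
Fix a linked schedule and an equilibrium. Call a play \emph{successful} if it meets all goals. A number $s_n\ge0$ is a \emph{stake} for a working self $n$ if
\[
\sum_{j=1}^nf_jV_{n-j}\ge s_n
\]
on every successful play in which selves $n-1,\dots,1$ follow the equilibrium. The actions of selves $K,\dots,n$ are arbitrary in this definition.

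\begin{theorem}\label{thm:pace}
Let $s_n$ be a stake for each working self. Suppose that the goal of each stage is either zero or smaller than $\sum_n\Delta(s_n/\Delta)^{1/\alpha}$, where the sum runs over the working selves of that stage. Then the equilibrium path is successful.
\end{theorem}

The proof is short. Each self will pay anything less than her stake to keep the task alive, so the largest amount of missing work that is sure to be completed grows with each earlier self.

For a single goal, let $\theta^-(T,L)$ be the supremum of the $\theta$ such that all goals below $\theta$ are met in every equilibrium. Let $\theta^+(T,L)$ be the supremum of the goals that are met in some equilibrium.

\begin{corollary}\label{cor:q}
For $n>\ell$, put $q_n=\sum_{m=0}^{\ell}d_mf_{n-m}$. Then
\[
\theta^-(T,L)\ge\sum_{n=\ell+1}^K\Delta\,(Rq_n/\Delta)^{1/\alpha}.
\]
\end{corollary}

For example, take hyperbolic discounting with $k=\Delta=1$, $\alpha=2$ and $L=0$. The weights are $\frac12,\frac1{12},\frac1{24},\dots$, and $f_n\gtrsim1/(n\log^2n)$. The agent meets every goal below $\sum_{n\le T}\sqrt{Rf_n}\gtrsim\sqrt{RT}/\log T$.

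\section{Optimal Goal-Setting Problem}
Let $\OPT_N(T)$ be the supremum of total progress over all schemes that pay on at most $N$ dates along each trajectory, and over all their equilibria. The dates may depend on the trajectory. Then $\theta^-(T,L)\le\theta^+(T,L)\le\OPT_1(T)$. Define
\[
\Phi(T)=\int_0^T\left(\frac{R\,D(u)}{I(u)}\right)^{1/\alpha}du .
\]

\begin{theorem}\label{thm:goal}
Let $D$ be regular with exponent $h$.
\begin{enumerate}
\item[(a)] There is a rest $L=L(T)$ such that $\theta^-(T,L)\asymp\OPT_1(T)\asymp\Phi(T)$. If $h<1$, one may take $L\sim T/2$.
\item[(b)] If $h\ge1$ and $\int_0^\infty D^{1/\alpha}=\infty$, there is a rest such that $\theta^-(T,L)\sim\OPT_1(T)\sim\Phi(T)$.
\item[(c)] Without a rest,
\[
\theta^-(T,0)\gtrsim R^{1/\alpha}\max\left\{\int_1^T\left(\frac{D}{I^2}\right)^{1/\alpha},\ \left(\int_0^TD^p\right)^{1-1/\alpha}\right\}.
\]
In particular, $\theta^-(T,0)\asymp\OPT_1(T)$ if $h>1$.
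\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:hyp}
Under hyperbolic discounting,
\[
\theta^-(T,0)\gtrsim\frac{T^{1-1/\alpha}R^{1/\alpha}}{(\log T)^{2/\alpha}} .
\]
With a rest $L\sim T/\log T$,
\[
\theta^-(T,L)\sim\OPT_1(T)\sim\frac{\alpha}{\alpha-1}\,T^{1-1/\alpha}\left(\frac R{\log T}\right)^{1/\alpha}.
\]
\end{corollary}

The leading term does not depend on $k$, and intermediate checkpoints cannot improve it. For $D(u)=(1+ku)^{-h}$, Theorem~\ref{thm:goal} gives the following orders.
\begin{center}
\begin{tabular}{cccccc}
\toprule
 & $h<1$ & $h=1$ & $1<h<\alpha$ & $h=\alpha$ & $h>\alpha$\\
\midrule
$\OPT_1(T)/R^{1/\alpha}$ & $T^{1-1/\alpha}$ & $T^{1-1/\alpha}(\log T)^{-1/\alpha}$ & $T^{1-h/\alpha}$ & $\log T$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
We next identify what is responsible for this growth.

\paragraph{Effect of Sophistication.}
The ceiling found in \cite{AKK} applies to the whole table. The following is a direct consequence of the plans computed there.

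\begin{proposition}\label{prop:naive}
Let $D$ be regular. The continuous-time naive agent of \cite{AKK} meets a single goal $\theta$ only if $\theta\le CR^{1/\alpha}$, where $C$ does not depend on $T$ or $L$.
\end{proposition}

\paragraph{Effect of the Right to Quit.}
In the \emph{binding} version of the task with $L=0$, self $1$ must do all the work that is still missing. The agent accepts this task if the equilibrium value $V_K$ is nonnegative.

\begin{theorem}\label{thm:bound}
Under hyperbolic discounting, the largest binding goal that a sophisticated agent accepts is
\[
\asymp R^{1/\alpha}\times
\begin{cases}
1&1<\alpha<2,\\
\sqrt{\log T}&\alpha=2,\\
T^{1-2/\alpha}&\alpha>2.
\end{cases}
\]
\end{theorem}

For every $\alpha$, an obligation to finish therefore reduces the attainable goal by a power of $T$. Once the later selves must finish, the earlier selves pass the work on to them, and the first self foresees the resulting cost.

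\paragraph{Effect of Patience and of Delay.}
For a sufficiently patient agent, the threat of abandonment plays no role when $L=0$.

\begin{theorem}\label{thm:patient}
Let $D(u)=(1+ku)^{-h}$ with $0<h\le(\alpha-1)^2/(11\alpha^2)$, and let $k\Delta\le1$. Then
\[
\theta^-(T,0)=\theta^+(T,0)\asymp R^{1/\alpha}\,T^{1-(1+h)/\alpha}.
\]
\end{theorem}

This has two consequences. First, a hyperbolic agent with the same $k$ discounts every positive delay more heavily, yet she meets goals that are larger by a power of $T$. Second, by Theorem~\ref{thm:goal}(a), moving the patient agent's deadline to about $T/2$ while keeping the payment at $T$ multiplies her attainable goal by a factor of order $T^{h/\alpha}$. The rest in Theorem~\ref{thm:goal}(a) thus cannot be dropped in general. It works because the resting selves have positive value, which gives the earlier selves a stake.

\section{Optimal Reward Scheduling Problem}
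In the scheduling problem of \cite{AKK}, the agent treats each stage separately. Here she takes all future payments into account, and the intervener may use any scheme with at most $N$ payment dates.

\begin{theorem}\label{thm:sched}
Under hyperbolic discounting, as $T\to\infty$ and $N\to\infty$ in any manner,
\[
\OPT_N(T)\sim T^{1-1/\alpha}R^{1/\alpha}\min\left\{1,\frac{\log N}{\log T}\right\}^{1/\alpha}.
\]
Moreover, a linked schedule with at most $N$ stages of equal length attains this progress asymptotically in every equilibrium.
\end{theorem}

Equal payments at equal intervals are optimal in \cite{AKK}, and they remain asymptotically optimal in this much larger class of schemes once the goals are linked and each stage ends with a short rest. The rate at which division helps is very different. For $\alpha=2$ and $N=o(T)$, the schedules of \cite{AKK} give a naive agent progress of order $\sqrt{NR}$. For a sophisticated agent, $\OPT_N$ depends on $N$ only through $\log N$. It approaches the undiscounted optimum exactly when $N\ge T^{1-o(1)}$.

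\section{Conclusion}
A sophisticated hyperbolic agent who is free to quit comes within a polylogarithmic factor of the undiscounted optimum with one goal and one reward. We determined the asymptotically optimal progress for her with one payment and with a growing number of payments. Simple schemes attain both in every equilibrium.

Some questions remain open. For hyperbolic discounting with $L=0$, our bounds differ by a factor of order $(\log T)^{1/\alpha}$. For $h<1$, we have not found the leading constant of $\OPT_1$, nor the order of $\theta^-(T,0)$ outside the range of Theorem~\ref{thm:patient}. Our proofs also rely on deterministic progress and exact self-knowledge, and it would be useful to know how much of the gain survives when either is relaxed.

\appendix
\section{Existing Results in Game Theory and Regular Variation}
\paragraph{Existence of equilibria \cite{Harris}.}
A finite-horizon game of perfect information, with compact metric action sets and payoffs that are continuous in the sequence of actions, has a pure subgame perfect equilibrium.

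\paragraph{Regular variation \cite[Chapter 1]{BGT}.}
Let $\varphi$ be positive and locally bounded on $[1,\infty)$, with $\varphi(\lambda u)/\varphi(u)\to\lambda^{-a}$ for all $\lambda>0$. This convergence is locally uniform in $\lambda$. If $a<1$, then $\int_1^u\varphi\sim u\varphi(u)/(1-a)$. If $a=1$, then $\int_1^u\varphi$ is slowly varying and $u\varphi(u)/\int_1^u\varphi\to0$. If $a>1$, then $\int_1^\infty\varphi<\infty$.

Let $D$ be regular, and put $I_0(u)=\int_0^uD$ and $g=\max\{1-h,0\}$. If $I_0(\infty)=\infty$, then $I\sim I_0$ uniformly in $\Delta$. Otherwise $I(u)$ converges, uniformly in $\Delta$, to a limit in $[I_0(\infty),I_0(\infty)+1]$, and $uD(u)\to0$. In both cases,
\begin{equation}\label{eq:rv}
\frac{D(\lambda u)}{D(u)}\to\lambda^{-h},\qquad
\frac{I(\lambda u)}{I(u)}\to\lambda^{g},\qquad
\frac{uD(u)}{I(u)}\to g ,
\end{equation}
locally uniformly in $\lambda$ and uniformly in $\Delta$. Replacing $I$ by $I_0$ changes $\Phi(T)$ by at most a constant factor for $T\ge2$.

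\section{Proofs}
We write $U_n=\sum_{m=0}^nd_m=I(n\Delta)/\Delta$. We use the following consequence of H\"older's inequality repeatedly:
\begin{equation}\label{eq:holder}
\text{steps of total length $t$ and total cost $c$ make progress at most }t^{1-1/\alpha}c^{1/\alpha}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:basic}}
(a) On $L^2(\mu)$, let $X$ be multiplication by $e^{-\lambda\Delta}$, and let $\Pi$ be the orthogonal projection onto the complement of the constants. Then $d_n=\langle1,X^n1\rangle$. Insert $\Pi+(\mathrm{Id}-\Pi)$ between consecutive factors $X$, and group the terms by the first occurrence of $\mathrm{Id}-\Pi$. This gives \eqref{eq:f} with
\[
f_j=\langle1,X(\Pi X)^{j-1}1\rangle=\langle y,A^{j-1}y\rangle,\qquad y=X^{1/2}1,\quad A=X^{1/2}\Pi X^{1/2}.
\]
Since $0\le A\le\mathrm{Id}$, the sequence $f_j$ is nonnegative and nonincreasing. Equation \eqref{eq:f} gives $d_n\ge d_n\sum_{j\le n}f_j$, so $\sum_jf_j\le1$. Substituting \eqref{eq:f} into \eqref{eq:V} gives \eqref{eq:rec}.

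(b) We have $V_0=\pi_0$. If the claim holds for all later selves, then by \eqref{eq:rec} self $n$ obtains at least $\pi_n$ by choosing $v_n=0$. Summing \eqref{eq:rec} along the equilibrium path gives
\[
\sum_{n=0}^K(\pi_n-c_n)=\sum_{m=0}^KV_m\Big(1-\sum_{j\le K-m}f_j\Big)\ge0 .
\]
The bound on progress follows from \eqref{eq:holder}.

(c) Consider an auxiliary game. Selves outside the working periods do nothing. The last working self of a stage either \emph{claims}, by doing exactly the missing work, or \emph{forfeits}, by doing nothing and losing all later payments. The other working selves choose speeds in $[0,\theta/\Delta]$, where $\theta$ is the goal of their stage. Payoffs are continuous, so this game has an equilibrium, and the argument of (b) applies to it. After a forfeit, no self incurs any cost. If there has been no forfeit and no work is missing, claiming is strictly better than forfeiting.

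Every action in the original game has an auxiliary counterpart that costs no more and has the same effect on the goals. Let each self play her auxiliary equilibrium action, and let later selves respond to any action as they would to its counterpart. No deviation is then profitable. \qed

\subsection{Proof of Proposition \ref{prop:f}}
Fix $\ell\ge1$, and put $q_i=\sum_{m=0}^\ell d_mf_{i-m}$ for $i>\ell$. By \eqref{eq:f}, we have $d_i=q_i+\sum_{m=\ell+1}^{i-1}d_mf_{i-m}$ for $i>\ell$. This recursion has the form \eqref{eq:rec}, so its solution is
\begin{equation}\label{eq:entry}
d_i=\sum_{j=\ell+1}^iq_jd_{i-j}\qquad(i>\ell).
\end{equation}
Let $Q=\sum_{j=\ell+1}^{\ell+n}q_j$. Summing \eqref{eq:entry} over $\ell<i\le\ell+2n$ gives $QU_n\le2nd_\ell$.

Now take $i=n+2\ell$ in \eqref{eq:entry}. The terms with $j\le\ell+n$ contribute at most $Qd_\ell$. For $j>\ell+n$, monotonicity of $f$ gives $q_j\le f_nU_\ell$, so these terms contribute at most $f_nU_\ell^2$. Hence
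\[
f_nU_\ell^2\ge d_{n+2\ell}-2nd_\ell^2/U_n .
\]
Take $\ell=\lceil\lambda n\rceil$. By \eqref{eq:rv},
\[
\liminf_{n\Delta\to\infty}\frac{f_nU_n^2}{d_n}\ge\lambda^{-2g}\big((1+2\lambda)^{-h}-2g\lambda^{-2h}\big).
\]
The right-hand side is positive for large $\lambda$. If $h\ge1$, then $g=0$, and it tends to $1$ as $\lambda\to0$. \qed

\subsection{Proof of Theorem \ref{thm:pace} and Corollary \ref{cor:q}}
Put $a_n=(s_n/\Delta)^{1/\alpha}$. For a working self $n$, let $b_n=\sum_m\Delta a_m$, where $m\le n$ runs over the working selves of her stage. Put $b_n'=b_n-\Delta a_n$. We prove the following by induction on $n$.

\emph{If the goals of all earlier stages have been met, and the work $r$ missing in the current stage satisfies $r=0$ or $r<b_n$, then the equilibrium continuation from self $n$ is successful.}

By the induction hypothesis and the assumption on the goals, it is enough that the current goal be met. For the same reasons, the continuation is successful whenever self $n$ leaves missing work $r'$ with $r'=0$ or $r'<b_n'$. This settles the cases $r=0$ and $a_n=0$.

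Otherwise, self $n$ can choose the speed $ra_n/b_n<a_n$. It leaves $r'=rb_n'/b_n$, which is zero or smaller than $b_n'$. The continuation is then successful, and by \eqref{eq:rec} her value exceeds $\pi_n-\Delta a_n^\alpha+s_n=\pi_n$. Her equilibrium value therefore also exceeds $\pi_n$. By \eqref{eq:V}, some later payment is positive, so the current goal is met. This completes the induction. Applying the statement to the first working self proves the theorem.

For the corollary, suppose that a stage has a rest of $\ell$ steps and that its payment, due at index $m_0$, has been earned. Then
\begin{equation}\label{eq:rest}
V_{m_0+m}\ge d_mR/N\qquad(0\le m\le\ell).
\end{equation}
For $m=0$ this is Proposition~\ref{prop:basic}(b). For larger $m$ it follows by induction from \eqref{eq:f} and \eqref{eq:rec}, because the self can choose speed zero. All other values are nonnegative. When $N=1$, it follows that $s_n=Rq_n$ is a stake. \qed

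\subsection{Two Lemmas for a Goal without a Rest}
In this subsection, $N=1$ and $L=0$. Put $E_n=\Delta\sum_{m=1}^nd_m^p$.

\begin{lemma}\label{lem:plan}
In every equilibrium, if self $n\ge1$ faces missing work $r$, then
\[
V_n\ge d_n\big(R-r^\alpha/E_n^{\alpha-1}\big).
\]
The same holds in the binding task.
\end{lemma}

\begin{proof}
We show by induction that $V_n/d_n\ge R-\sum_{m=1}^n\Delta w_m^\alpha/d_m$ for all speeds $w_1,\dots,w_n$ with $\sum_m\Delta w_m\ge r$. This is clear for $n=0$.

Log-convexity gives $d_{n-m}/d_n\le d_{n-1-m}/d_{n-1}$ for $m<n$. If self $n$ chooses $w_n$, her value divided by $d_n$ is therefore at least $-\Delta w_n^\alpha/d_n+V_{n-1}/d_{n-1}$, where $V_{n-1}$ is the value after this choice. The induction hypothesis gives the claim. Finally, take $w_m=rd_m^p/E_n$.
\end{proof}

\begin{lemma}\label{lem:final}
There are $u_0\in(0,1]$ and $M>0$, depending only on $D$ and $\alpha$, with the following property. Put $n_0=\lfloor u_0/\Delta\rfloor$. Every successful play in which selves $n_0,\dots,1$ follow an equilibrium satisfies $\Delta\sum_{m=0}^{n_0}V_m\ge MR$.
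\end{lemma}

\begin{proof}
Choose $u_0$ with $D(u_0)\ge7/8$. Call $m\le n_0$ \emph{low} if $V_m<R/8$. The index $0$ is not low.

Suppose that $m_1\le m_2$ are low, and let $r$ be the work missing for self $m_2$. Since $V_{m_1}<R/8$, we have $\sum_{m\le m_1}c_m\ge3R/4$. Since $V_{m_2}\ge0$, we have $\sum_{m\le m_2}c_m\le R$. By \eqref{eq:holder},
\[
r\le R^{1/\alpha}\big((m_1\Delta)^{1-1/\alpha}+4^{-1/\alpha}(m_2\Delta)^{1-1/\alpha}\big).
\]
On the other hand, $E_{m_2}^{\alpha-1}\ge d_{m_2}(m_2\Delta)^{\alpha-1}$, so Lemma~\ref{lem:plan} gives
\[
r^\alpha\ge(d_{m_2}-1/8)R(m_2\Delta)^{\alpha-1}\ge\tfrac34R(m_2\Delta)^{\alpha-1}.
\]
Hence $m_1\ge\lambda m_2$, where $\lambda=\big((3/4)^{1/\alpha}-(1/4)^{1/\alpha}\big)^{\alpha/(\alpha-1)}\in(0,1)$.

All low indices thus lie in one interval $[\lambda m_2,m_2]$ with $m_2\le n_0$. At least $\max\{1,\lambda n_0\}\ge\lambda u_0/(2\Delta)$ indices are not low. All values are nonnegative, so we may take $M=\lambda u_0/16$.
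\end{proof}

\subsection{Proof of Theorem \ref{thm:goal} and Corollary \ref{cor:hyp}}
\paragraph{Upper bound.}
If $h<1$, then $D(u)/I(u)\sim g/u$ by \eqref{eq:rv}. Hence $\Phi(T)\asymp T^{1-1/\alpha}R^{1/\alpha}$, and Proposition~\ref{prop:basic}(b) gives $\OPT_1\lesssim\Phi$.

Let $h\ge1$. We show that for every $\eta\in(0,1)$ there is $C_\eta$ such that
\begin{equation}\label{eq:upper}
\OPT_1(T)\le(1+\eta)^{1+h/\alpha}\,\Phi(T)+C_\eta R^{1/\alpha}.
\end{equation}
By Proposition~\ref{prop:basic}(b), no work is done on an equilibrium path after the payment, and none at all if there is no payment. As $\Phi$ is increasing, we may shorten the horizon and assume that the payment is $\pi_0$. Then
\begin{equation}\label{eq:ir}
\sum_{m=1}^nd_{n-m}c_m\le Rd_n\qquad(1\le n\le K).
\end{equation}
Take integers $a<b\le K$, and put $A=a\Delta$ and $B=b\Delta$. Sum \eqref{eq:ir} with weight $\Delta$ over $a<n\le b$, and add \eqref{eq:ir} for $n=b$ once more. This gives
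\[
\sum_{m=a+1}^bc_m\,(I+D)\big((b-m)\Delta\big)\le R(B-A+1)D(A).
\]
By H\"older's inequality,
\[
\sum_{m=a+1}^b\Delta v_m\le\big(R(B-A+1)D(A)\big)^{1/\alpha}\Big(\sum_{j=0}^{b-a-1}\Delta\,(I+D)(j\Delta)^{-p}\Big)^{1-1/\alpha}.
\]
The function $I+D$ is bounded below by a positive constant. As $B-A\to\infty$, the last sum is at most $(1+o(1))(B-A)I(B-A)^{-p}$. This is immediate if $I$ converges. Otherwise it follows from $I\ge I_0$, $I\sim I_0$ and the slow variation of $I_0^{-p}$.

Now let $A$ be the largest multiple of $\Delta$ not exceeding $B/(1+\eta)$. By \eqref{eq:rv}, as $B\to\infty$ the progress in this block is at most
\[
(1+o(1))(1+\eta)^{h/\alpha}(B-A)\big(RD(B)/I(B)\big)^{1/\alpha}.
\]
Since $D/I$ is nonincreasing, this is at most $(1+\eta)^{1+h/\alpha}(\Phi(B)-\Phi(A))$ once $B$ exceeds a constant depending on $\eta$. Starting from $B=T$, cut the horizon into such blocks until $B$ falls below that constant. Bounding the remainder by \eqref{eq:holder} proves \eqref{eq:upper}.

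\paragraph{Lower bound with a rest.}
Monotonicity of $f$ gives $q_n\ge U_\ell f_n$. The function $D/I^2$ is nonincreasing. By Corollary~\ref{cor:q} and Proposition~\ref{prop:f}, as $L\to\infty$,
\begin{equation}\label{eq:lower}
\theta^-(T,L)\ge\left((\kappa-o(1))\frac{I(L)}{I(T)}\right)^{1/\alpha}\big(\Phi(T)-\Phi(L+1)\big).
\end{equation}
If $h<1$ and $L\sim T/2$, the right-hand side is $\gtrsim T^{1-1/\alpha}R^{1/\alpha}$ by \eqref{eq:rv}. This proves (a) for $h<1$.

Let $h\ge1$ and $\int_0^\infty D^{1/\alpha}=\infty$. Then $\kappa=1$ and $\Phi(T)\to\infty$. We can choose $L\to\infty$ with $I(L)\sim I(T)$ and $\Phi(L+1)=o(\Phi(T))$, as follows. If $h>1$, then $I$ converges, and any sufficiently slowly growing $L$ works. If $h=1$, then $I$ is slowly varying, and $\Phi$ is comparable to a regularly varying function of index $1-1/\alpha$. So $L\sim\varepsilon T$ works when $\varepsilon\to0$ sufficiently slowly. Now \eqref{eq:upper} and \eqref{eq:lower} prove (b), and hence (a) in this case.

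\paragraph{Lower bound without a rest.}
By Lemma~\ref{lem:final} and the monotonicity of $f$, the number $s_n=MRf_n/\Delta$ is a stake for $n>n_0$. Take $s_n=0$ for the other selves. Theorem~\ref{thm:pace} and Proposition~\ref{prop:f} give the first bound in (c).

If $\theta^\alpha<RE_K^{\alpha-1}$, then Lemma~\ref{lem:plan} gives $V_K>0$, so the goal is met. Since $E_K\asymp\int_0^TD^p$, this is the second bound in (c).

If $h>1$, then $I$ is bounded, and the first bound is $\asymp\Phi(T)$. This proves the last claim of (c). It also proves (a) in the remaining case $\int_0^\infty D^{1/\alpha}<\infty$, which forces $h>1$.

\paragraph{Hyperbolic discounting.}
Here $I(u)\sim k^{-1}\log u$. Hence $D/I\sim1/(u\log u)$ and $D/I^2\sim k/(u\log^2u)$. The rest $L\sim T/\log T$ has the properties required above. Integration gives the corollary. \qed

\subsection{Proof of Proposition \ref{prop:naive}}
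Let $u$ be the time to the deadline and $r$ the missing work. By the proof of Theorem~1 in \cite{AKK}, the naive agent either idles or works at speed $r/G(u)$, where $G(u)=\int_0^uD^{-p}$. A rest affects only her choice between these two options.

The function $G$ is regularly varying with index $1+hp>1$, so $C=\exp\int_1^\infty du/G(u)$ is finite. At the first moment when $u\le1$, we therefore have $r\ge\theta/C$. From then on, the perceived cost of finishing is at least $D(u)r^\alpha$, and the reward is worth at most $D(u)R$. If $\theta/C>R^{1/\alpha}$, she never works again. \qed

\subsection{Proof of Theorem \ref{thm:bound}}\label{sec:prop}
We first describe the equilibrium of the binding task for any $D$. Self $1$ does all the missing work. Suppose that each self after $n$ does a fixed fraction of the work missing for her. Then self $n$ minimizes $\Delta v^\alpha+B_n(r-\Delta v)^\alpha$ for some $B_n>0$, and her unique best choice is again a fixed fraction of $r$. The equilibrium is therefore unique, and the fractions do not depend on $K$ or $\theta$. We call it the \emph{proportional rule}.

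Along a path of this rule with positive work, let $r_n$ be the work missing for self $n$, and put
\[
Y_n=\sum_{m=1}^nd_{n-m}c_m,\qquad W_{n+1}=\sum_{m=1}^nd_{n+1-m}c_m,\qquad Z_n=Y_n/d_n .
\]
Thus $V_n=d_n(R-Z_n)$. The first-order conditions give
\begin{equation}\label{eq:foc}
v_{n+1}^{\alpha-1}r_n=W_{n+1},\qquad v_n^{\alpha-1}r_n=Y_n .
\end{equation}
Since $W_{n+1}\le Y_n$, we have $v_{n+1}\le v_n$. It follows that
\begin{equation}\label{eq:speed}
r_n\ge n\Delta v_n,\qquad c_n\le Y_n/n .
\end{equation}
By convexity and \eqref{eq:foc},
\begin{equation}\label{eq:incr}
r_n^{1+p}-r_{n-1}^{1+p}\le(1+p)r_n^p\Delta v_n=(1+p)\Delta Z_n^pd_n^p .
\end{equation}
Put $Z^*=\max_{n\le K}Z_n$. Summing \eqref{eq:incr} gives
\begin{equation}\label{eq:prop}
\theta\le\big((1+p)E_K\big)^{1-1/\alpha}(Z^*)^{1/\alpha}.
\end{equation}

Now let $D$ be hyperbolic, and suppose that the goal is accepted. Then $\sum_mc_m\le Z_K\le R$. Fix $u_1>0$, and put $n_1=\lceil u_1/\Delta\rceil$. For $m\le\min\{n,n_1\}$, log-convexity gives $d_{n-m}/d_n\le1/d_m\le1/D(u_1+1)$. For $n_1<m\le n$, we use $c_m\le Z^*d_m/m$ and the inequality $d_md_{n-m}/d_n\le d_m+d_{n-m}$, which holds for hyperbolic $D$. This gives
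\[
Z_n\le\frac R{D(u_1+1)}+Z^*\sum_{m=n_1+1}^n\frac{d_m+d_{n-m}}m .
\]
We have $\sum_{m>n_1}d_m/m\le1/(ku_1)$. By the rearrangement inequality,
\[
\sum_{m=n_1+1}^n\frac{d_{n-m}}m\le\sum_{j\ge0}\frac{d_j}{n_1+1+j}\le\frac1{u_1}+\int_0^\infty\frac{D(u)}{u_1+u}\,du .
\]
Choose $u_1$, depending only on $k$, so that these two bounds total at most $1/2$. Then $Z^*\lesssim R$, and \eqref{eq:prop} gives $\theta\lesssim R^{1/\alpha}E_K^{1-1/\alpha}$.

Lemma~\ref{lem:plan} gives the matching lower bound. Finally, $E_K$ is of order $1$, $\log T$ or $T^{1-p}$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. \qed

\subsection{Proof of Theorem \ref{thm:patient}}
We use the notation of Appendix~\ref{sec:prop}, and put $q=1+p$. The hypothesis on $h$ is $h\le1/(11q^2)$.

\paragraph{Step 1: $Z_n$ is strictly increasing along the proportional rule.}
Put
\[
e_j=1-d_{j+1}/d_j=1-(1+1/y_j)^{-h},\qquad y_j=j+1/(k\Delta).
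\]
The function $t\mapsto1-(1+t)^{-h}$ is concave and vanishes at $0$. So $y_je_j$ is nondecreasing and at most $h$, and the same is true of $je_j$. We have
\[
W_{n+1}=(1-e_n)Y_n-S,\qquad S=\sum_{m=1}^nd_{n-m}(e_{n-m}-e_n)c_m .
\]
Hence $Z_{n+1}-Z_n=(c_{n+1}-S)/d_{n+1}$. We assume $Z_1<\dots<Z_n$ and show that $c_{n+1}>S$.

Put $H_m=r_m^q/Z_m^p$. By \eqref{eq:foc} and \eqref{eq:speed},
\[
c_m=\Delta Z_md_m^q/H_m,\qquad H_m=r_md_m^p/v_m\ge m\Delta d_m^p .
\]
By \eqref{eq:incr} and the monotonicity of $Z$, we have $H_j-H_{j-1}\le q\Delta d_j^p$ for $2\le j\le n$. So $H_n/H_m\le1+q(n-m)/m$ for $m\le n$. Write $x=m/n$. Since $d_m/d_n\le x^{-h}$ and $hq\le1/2$,
\[
x\,c_m/c_n\le x^{-1/2}\big(1+p(1-x)\big)\le1+q(1-x)x^{-1/2}.
\]
With $j=n-m$, the monotonicity of $je_j$ gives $e_j-e_n\le xe_j$. We also have $\sum_{j<n}d_je_j=1-d_n$, and $d_j\le d_n(j/n)^{-1/2}$ for $1\le j\le n$. Therefore
\[
\frac S{c_n}\le1-d_n+qhd_n\sum_{j=1}^{n-1}\frac1n\Big(\frac jn\Big(1-\frac jn\Big)\Big)^{-1/2}\le\sigma,\qquad\sigma:=1-d_n+4qhd_n .
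\]
Here the sum is at most $\int_0^1(t(1-t))^{-1/2}dt<4$, by convexity of the integrand.

By \eqref{eq:foc}, \eqref{eq:speed} and Bernoulli's inequality,
\[
c_{n+1}/c_n=(W_{n+1}/Y_n)^q\ge1-q(h+\sigma)/n .
\]
Since $k\Delta\le1$, we have $1/d_n\le(1+n)^h\le1+hn$. Thus $(1-d_n)/n\le hd_n$ and $1/n\le2d_n$, which give $(h+\sigma)/n\le(3+4q)hd_n$. It follows that
\[
(c_{n+1}-S)/c_n\ge d_n\big(1-(7q+4q^2)h\big)>0 .
\]

\paragraph{Step 2: the equilibria of the task with the right to quit.}
Let $\beta_n$ be the missing work for which the proportional rule has $Z_n=R$. We claim that, after every history with missing work $r$ for self $n$:
\begin{enumerate}
\item[(i)] the equilibrium continuation is successful if $r<\beta_n$;
\item[(ii)] if it is successful, then it follows the proportional rule and $r\le\beta_n$.
\end{enumerate}
This is clear for $n=1$. Suppose that it holds for $n-1$. An action of self $n$ that leads to success is followed by the proportional rule. It therefore gives her at most $d_n(R-Z_n)$, with equality only for the proportional action. An action that leads to failure gives her at most $0$.

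If $r\le\beta_n$, then by Step~1 the proportional action leaves less than $\beta_{n-1}$. It leads to success and gives her $d_n(R-Z_n)$, which is positive if $r<\beta_n$. Together with $V_n\ge0$, this proves (i) and (ii).

Hence $\theta^-(T,0)=\theta^+(T,0)=\beta_K$. For $\theta=\beta_K$, Step~1 gives $Z^*=R$. So \eqref{eq:prop} and Lemma~\ref{lem:plan} give $\beta_K\asymp R^{1/\alpha}E_K^{1-1/\alpha}$. Since $hp<1$, we have $E_K\asymp T^{1-hp}$, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:sched}}
Put $N_0=\lfloor T/(\log T)^{4p+1}\rfloor$, so that $\log N_0\sim\log T$. For $N>N_0$, the upper bound is Proposition~\ref{prop:basic}(b), and the lower bound follows from the case $N=N_0$. We may therefore assume $N\le N_0$. Write $\Lambda=\log N/\log T$, fix $\varepsilon\in(0,1/4)$, and recall that $I(u)\sim I_0(u)=k^{-1}\log(1+ku)$.

\paragraph{Lower bound.}
Put $\rho=\lfloor K/N\rfloor$, $P=\rho\Delta$ and $\ell=\lfloor\varepsilon\rho\rfloor$. Then $P\to\infty$ and $NP\sim T$. For $0\le i<N$, let stage $i$ consist of selves $i\rho+1,\dots,(i+1)\rho$. The last $\ell$ of these to act are at rest, and the payment is made at index $i\rho$.

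Let $n$ be a working self of stage $i$. Apply \eqref{eq:rest} to stages $0,\dots,i$, and use the monotonicity of $f$. This shows that
\[
s_n=\frac RN\,U_\ell\sum_{j=1}^{i+1}f_{j\rho}
\]
is a stake. By Proposition~\ref{prop:f} and $I(\ell\Delta)\sim I_0(P)$,
\[
\frac{s_n}\Delta\ge(1-o(1))\frac{R\,I_0(P)}{NP}\int_P^{(i+2)P}\frac D{I_0^2}
=(1-o(1))\frac RT\cdot\frac{I_0((i+2)P)-I_0(P)}{I_0((i+2)P)} .
\]
For $i\ge\varepsilon N$, the numerator of the last fraction is at least $(1-o(1))k^{-1}\log N$. Its denominator is at most $I_0(2T)\sim k^{-1}\log T$. Thus $s_n/\Delta\ge(1-o(1))R\Lambda/T$ for these stages.

Their working periods have total length at least $(1-o(1))(1-\varepsilon)^2T$. Set every goal just below the bound in Theorem~\ref{thm:pace}. In every equilibrium, the progress is then at least $(1-o(1))(1-\varepsilon)^2T^{1-1/\alpha}(R\Lambda)^{1/\alpha}$. Let $\varepsilon\to0$.

\paragraph{Upper bound.}
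Fix an equilibrium path with at most $N$ payments. Put $\delta_*=(\log T)^{-2p}$. For $\delta\in[\delta_*,\varepsilon]$, let $w=\delta^2T/N$, so that $w\ge\log T$.

Call self $n$ \emph{near} if a payment occurs at an index $m$ with $0\le(n-m)\Delta<w$, and \emph{far} otherwise. At most $2Nw/\Delta=2\delta^2K$ selves are near. Put
\[
\omega_m=\Delta\sum_{\text{far }n\ge m}d_{n-m},\qquad
\omega_m'=\Delta\sum_{\text{near }n\ge m}d_{n-m},
\]
so that $\omega_m+\omega_m'=I(T-m\Delta)$. Summing $\Delta V_n\ge0$ over the far selves gives
\begin{equation}\label{eq:far}
\sum_mc_m\omega_m\le R\Delta\sum_{w\le j\Delta\le T}d_j\le R\Big(1+k^{-1}\log\frac Tw\Big).
\end{equation}

We have $\sum_m\omega_m'\le2\delta^2K\,I(T)$, so at most $2\delta K$ selves satisfy $\omega_m'>\delta I(T)$. At most $2\delta K$ selves satisfy $T-m\Delta<\delta T$. Let $X_\delta$ be the union of these two sets. Its steps have total length at most $4\delta T$. For $m\notin X_\delta$,
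\[
\omega_m\ge I(\delta T)-\delta I(T)\ge(1-\delta-o(1))\,k^{-1}\log T ,
\]
uniformly in $\delta\in[\delta_*,\varepsilon]$. By \eqref{eq:far},
\begin{equation}\label{eq:outside}
\sum_{m\notin X_\delta}c_m\le R\,\frac{\log N+2\log(1/\delta)+k}{(1-\delta-o(1))\log T}.
\end{equation}

Let $\delta_j=2^{-j}\varepsilon$, and let $J$ be the last index with $\delta_J\ge\delta_*$. Every self lies outside $X_{\delta_0}$, or in $X_{\delta_{j-1}}\setminus X_{\delta_j}$ for some $1\le j\le J$, or in $X_{\delta_J}$. We bound the progress of each group by \eqref{eq:holder}, in units of $T^{1-1/\alpha}(R\Lambda)^{1/\alpha}$.
\begin{itemize}
\item Outside $X_{\delta_0}$, it is at most $(1+o(1))(1-\varepsilon)^{-1/\alpha}$, by \eqref{eq:outside} and $N\to\infty$.
\item In $X_{\delta_{j-1}}\setminus X_{\delta_j}$, it is $\lesssim\delta_j^{1-1/\alpha}(\log(1/\delta_j))^{1/\alpha}$, again by \eqref{eq:outside}. The sum over $j$ is $\lesssim\varepsilon^{1-1/\alpha}(\log(1/\varepsilon))^{1/\alpha}$.
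\item In $X_{\delta_J}$, the cost is at most $R$ and the length is at most $8\delta_*T$. The progress is $\lesssim(\log T)^{-2/\alpha}\Lambda^{-1/\alpha}=o(1)$.
\end{itemize}
Adding these bounds and letting $\varepsilon\to0$ gives $\OPT_N(T)\le(1+o(1))\,T^{1-1/\alpha}(R\Lambda)^{1/\alpha}$. \qed

\end{document}
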